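\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\op}[1]{\left\Vert #1\right\Vert_{\infty}}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1: }}{\hfill$\square$\par\medskip}

\begin{document}

\title{The ARHD model: a counterexample and a short proof of a corrected convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Mas and Pumo on the ARHD model asserts that two doubly penalized estimates converge to the two operators of the model. This assertion is false. We give a counterexample and determine exactly when its conclusion holds. We then prove a corrected theorem: with equal penalties, and under a normalization which excludes no ARHD process, the same estimates converge in operator norm. The proof reduces them to one ridge estimate and needs only second moments.
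\end{abstract}

\section{Introduction}

A time series of curves is often described by the Hilbert-valued autoregression, or ARH process, of Bosq (2000). For differentiable curves, Marion and Pumo (2004) added a term in the derivative. In the form studied by Mas and Pumo (2007), this ARHD model is
\begin{equation}
X_{i+1}=\phi(X_i)+\Psi(X_i')+\varepsilon_{i+1}. \label{model}
\end{equation}
We refer to the latter paper as MP; all statements and numbers quoted from it are those of its arXiv text. MP construct estimates $\phi_n,\Psi_n$ from two penalties $\alpha_n,\beta_n$. Their main result (Theorem 5.1 there) states that
\begin{equation}
\phi_n\toP\phi,\qquad \Psi_n\toP\Psi \tag{C}\label{claim}
\end{equation}
in operator norm as soon as
\begin{equation}
\alpha_n\to0,\quad\beta_n\to0,\quad\sqrt n\,\alpha_n^2\beta_n^2\to\infty,\quad\sqrt{\alpha_n}/\beta_n\to0. \tag{T}\label{tuning}
\end{equation}

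Our aim was a simpler proof of this theorem. \emph{We do not prove it as stated, because it is false.} There are two separate obstacles. First, different couples $(\phi,\Psi)$ generate the same process, so that no estimate can satisfy \eqref{claim} for every couple. Second, under \eqref{tuning} the estimate $\Psi_n$ always tends to zero, and $\phi_n$ tends to zero on the functions with zero integral. Even the resulting predictor is therefore inconsistent in general.

We prove \eqref{claim} after one change for each obstacle. Among the couples generating a given process we select the one with $\Psi=\phi D^*$, where $D$ is differentiation, and we take $\beta_n/\alpha_n\to1$. The formulas for the estimates and the mode of convergence are kept, and every process considered in MP is covered. The rate condition becomes $\sqrt n\,\alpha_n\to\infty$. The proof consists of an algebraic identity, a moment computation and a density argument. It needs no comparison of empirical and theoretical inverses, and no rate for the empirical covariance. We know of no earlier correction of the theorem.

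The closest work concerns regularized estimation in the plain ARH model. Caponera and Panaretos (2022) and Zhao (2026) obtain rates for Tikhonov estimates under source conditions. Mas and Roche (2026) establish minimax prediction rates for the ridge estimate, and H\"ormann and Kidzi\'nski (2015) treat consistency of spectral truncation. Our tools are classical. That Tikhonov regularization selects the solution of minimal norm, and that its bias is controlled by a density argument, are standard ideas in inverse problems; see Engl, Hanke and Neubauer (1996). The treatment of the empirical covariance follows the idea of Bosq (2000, Chapter 4). The factorizations (\ref{fact}) and the space $\mathcal N$ below come from MP. What we add is the closed form of their estimates (Lemma \ref{closed}) and its consequences.

Sections \ref{smodel} to \ref{sest} set up the model and settle identifiability. The two theorems are stated in Section \ref{sconv} and the counterexample is in Section \ref{sex}. Section \ref{sproofs} contains the proofs, which use no result of MP.

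\section{The model}\label{smodel}

Write $L=L^2[0,1]$ and let $W$ be the Sobolev space of the $u\in L$ with $u'\in L$, with
\[
\langle u,v\rangle_W=\langle u,v\rangle_L+\langle u',v'\rangle_L .
\]
The operator norm is $\op{\cdot}$, and all limits of operators refer to it. The map $Du=u'$ sends $W$ onto $L$ and $\op D\le1$. We put
\[
B=D^*D,\qquad M_t=(I+tB)^{-1}\quad(t\ge0).
\]
Since $0\le B\le I$, the map $t\mapsto M_t$ is continuous and
\begin{equation}
(1+t)^{-1}I\le M_t\le I. \label{Mt}
\end{equation}
The kernel of $D$ is spanned by the constant function $e=1$, a unit vector of $W$. The orthogonal projection onto it is $Pu=(\int_0^1u)\,e$.

In (\ref{model}) the operators $\phi:W\to W$ and $\Psi:L\to W$ are compact, and $\mathcal E$ is the space of such couples. As usual the innovations $\varepsilon_i$, $i\in\mathbb Z$, are independent, identically distributed and centered in $W$.

\section{ARH representation of the process}

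With the compact operator $A=\phi+\Psi D$, the model reads $X_{i+1}=AX_i+\varepsilon_{i+1}$. We assume
\[
\mathbf{H1}:\ \op A<1,\qquad\qquad \mathbf{H2}:\ E\Vert\varepsilon_0\Vert_W^2<\infty .
\]
The stationary solution is then
\begin{equation}
X_i=\sum_{j\ge0}A^j\varepsilon_{i-j}. \label{MA}
\end{equation}
It has a finite second moment, and $\varepsilon_{i+1}$ is independent of $(X_k,\varepsilon_k)_{k\le i}$.

\begin{remark}
The second assumption of MP is printed as $\Vert X\Vert_W<+\infty$ a.s. They describe it as stronger than moment conditions, so we read it as an almost sure bound by a constant, as in Mas and Pumo (2009). It implies all the moment assumptions made here, and our counterexample satisfies it.
\end{remark}

\section{Estimation procedure}\label{sest}

\subsection{The moment equations}

Let $u\otimes v$ be the operator $h\mapsto\langle u,h\rangle v$. Put $\Gamma=E(X_0\otimes X_0)$, $\Delta=E(X_0\otimes X_1)$ and
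\[
\Gamma_n=\frac1n\sum_{k=1}^nX_k\otimes X_k,\qquad
\Delta_n=\frac1{n-1}\sum_{k=1}^{n-1}X_k\otimes X_{k+1}.
\]
The corresponding averages of $X_k\otimes X_k'$, $X_k'\otimes X_k$, $X_k'\otimes X_k'$ and $X_k'\otimes X_{k+1}$ are
\begin{equation}
\Gamma_n'=D\Gamma_n,\qquad\Gamma_n'^{*}=\Gamma_nD^*,\qquad\Gamma_n''=D\Gamma_nD^*,\qquad\Delta_n'=\Delta_nD^*. \label{fact}
\end{equation}
The same notation without $n$ is used for expectations. The moment equations of MP are
\begin{equation}
\Delta=\phi\Gamma+\Psi\Gamma',\qquad\Delta'=\phi\Gamma'^{*}+\Psi\Gamma''. \label{mom}
\end{equation}

\subsection{Identifiability}

We assume
\[
\mathbf{H3}:\ \mathrm{Ker}\,\Gamma=\{0\}.
\]
MP also require $\mathrm{Ker}\,\Gamma''=\{0\}$. This follows from $\mathbf{H3}$, because $\langle\Gamma''v,v\rangle_L=\Vert\Gamma^{1/2}D^*v\Vert_W^2$ and $D^*$ is injective. Let
\[
\mathcal N=\{(U,V)\in\mathcal E:\ U+VD=0\}.
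\]

\begin{proposition}\label{ident}
Under $\mathbf{H1}$--$\mathbf{H3}$, the solutions of (\ref{mom}) in $\mathcal E$ form the infinite set $(\phi,\Psi)+\mathcal N$. All of them generate the same process from the innovations $(\varepsilon_i)$. Exactly one solution $(U,V)$ satisfies $V=UD^*$, namely
\[
\phi_\circ=A(I+D^*D)^{-1},\qquad\Psi_\circ=A(I+D^*D)^{-1}D^*.
\]
\end{proposition}

So no couple is identifiable in $\mathcal E$, contrary to Proposition 4.1 of MP, which asserts that those outside $\mathcal N$ are. We shall use the normalization
\[
\mathbf{H4}:\ \Psi=\phi D^*.
\]
It is no restriction on the process. Moreover, a set of parameters on which some estimate is consistent contains at most one couple from each class modulo $\mathcal N$. Since $\mathbf{H4}$ retains exactly one, the set it defines cannot be enlarged.

\section{The estimates and their convergence}\label{sconv}

For positive numbers $\alpha_n,\beta_n$, set
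\begin{align*}
S_{n,\phi}&=\Gamma_n-\Gamma_n'^{*}(\Gamma_n''+\alpha_nI)^{-1}\Gamma_n', &
T_{n,\phi}&=\Delta_n-\Delta_n'(\Gamma_n''+\alpha_nI)^{-1}\Gamma_n',\\
S_{n,\Psi}&=\Gamma_n''-\Gamma_n'(\Gamma_n+\alpha_nI)^{-1}\Gamma_n'^{*}, &
T_{n,\Psi}&=\Delta_n'-\Delta_n(\Gamma_n+\alpha_nI)^{-1}\Gamma_n'^{*}.
\end{align*}

\begin{definition}[Mas and Pumo]
The doubly penalized estimates are
\[
\phi_n=T_{n,\phi}(S_{n,\phi}+\beta_nI)^{-1},\qquad
\Psi_n=T_{n,\Psi}(S_{n,\Psi}+\beta_nI)^{-1}.
\]
\end{definition}

MP print $S_{n,\phi}$ in both formulas. This is a misprint, since $T_{n,\Psi}$ acts on $L$ and $S_{n,\phi}$ on $W$. Their derivation gives $S_{n,\Psi}$, as does Mas and Pumo (2009). The refutation of \eqref{claim} in Section \ref{sex} does not depend on this reading.

Here is the corrected theorem.

\begin{theorem}\label{main}
Assume $\mathbf{H1}$--$\mathbf{H3}$. If $\alpha_n\to0$, $\sqrt n\,\alpha_n\to\infty$ and $\beta_n/\alpha_n\to1$, then
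\[
\phi_n\toP\phi_\circ,\qquad\Psi_n\toP\Psi_\circ,\qquad\phi_n+\Psi_nD\toP\phi+\Psi D .
\]
In particular \eqref{claim} holds if and only if $\mathbf{H4}$ holds.
\end{theorem}

One may take $\alpha_n=\beta_n=n^{-a}$ with $0<a<1/2$, or keep any $\alpha_n$ allowed by \eqref{tuning} and put $\beta_n=\alpha_n$. As $\Vert X_n\Vert_W=\OP(1)$, the forecast $\phi_n(X_n)+\Psi_n(X_n')$ then differs from the best predictor $AX_n$ by $\oP(1)$, with or without $\mathbf{H4}$.

The second theorem describes what happens under the hypotheses of MP.

\begin{theorem}\label{orig}
Assume $\mathbf{H1}$--$\mathbf{H3}$, $E\Vert\varepsilon_0\Vert_W^4<\infty$ and \eqref{tuning}. Then
\[
\frac{\beta_n}{\alpha_n}\Psi_n\toP AD^*,\qquad\Psi_n\toP0,\qquad\phi_n-\theta_n\phi P\toP0,
\]
where $\theta_n=1-\beta_n\langle(\Gamma+\beta_nM_{\beta_n/\alpha_n})^{-1}e,e\rangle_W$ is a nonrandom number in $[0,1]$. Consequently \eqref{claim} holds if and only if $\Psi=0$, $\phi=\phi P$, and either $\phi=0$ or $\theta_n\to1$.
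\end{theorem}

Thus, under \eqref{tuning}, the conclusion of MP requires that the past enter the model only through the number $\int_0^1X_i$. Reading \eqref{claim} modulo $\mathcal N$ does not help: $\phi_n+\Psi_nD=\theta_nAP+\oP(1)$ cannot tend to $A$ unless $A=AP$.

\begin{remark}\label{ratio}
The limit $1$ in Theorem \ref{main} cannot be replaced by another constant $r\in(0,\infty)$. By (\ref{limr}) below, one then has
\[
\phi_n+\Psi_nD\toP A+(1-r^2)AB(I+rB)^{-1}(rI+B)^{-1},
\]
and this limit equals $A$ only if $r=1$ or $AB=0$.
\end{remark}

\section{A counterexample}\label{sex}

Take an orthonormal basis $(w_j)_{j\ge1}$ of $W$ and independent symmetric signs $\eta_{ij}$. Define
\[
\varepsilon_i=\sum_{j\ge1}2^{-j}\eta_{ij}w_j,\qquad
V_0g=\frac12\Big(\int_0^1g\Big)e\quad(g\in L),\qquad A=V_0D .
\]
Then $Au=\frac12(u(1)-u(0))e$, so $0<\op A\le1/2$ and $A^2=0$. The stationary process is $X_i=\varepsilon_i+A\varepsilon_{i-1}$, and $\Vert X_i\Vert_W\le\frac32\cdot3^{-1/2}<1$. Its covariance satisfies $\Gamma\ge\sum_j4^{-j}w_j\otimes w_j$, so $\Gamma$ and $\Gamma''$ are injective.

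This single process satisfies (\ref{model}), and all the assumptions of MP, for both couples
\[
(\phi,\Psi)=(A,0)\qquad\text{and}\qquad(\phi,\Psi)=(0,V_0).
\]
Neither couple lies in $\mathcal N$. The penalties $\alpha_n=n^{-1/8}$, $\beta_n=n^{-1/32}$ satisfy \eqref{tuning}. The theorem of MP would therefore make the same random sequence $\phi_n$ tend both to $A$ and to $0$, which is impossible.

In fact \eqref{claim} fails for both couples. Since $AP=0$, Theorem \ref{orig} gives $(\phi_n,\Psi_n)\toP(0,0)$. The forecast tends to zero, although the best predictor $AX_n$ has a fixed nondegenerate law. With $\alpha_n=\beta_n=n^{-1/8}$ instead, Theorem \ref{main} applies and the forecast is consistent.

\section{Proofs}\label{sproofs}

\begin{pf}[Proof of Proposition \ref{ident}]
We have $\Delta=A\Gamma$, and the second equation in (\ref{mom}) is the first multiplied on the right by $D^*$. So $(U,V)$ is a solution if and only if $(U+VD-A)\Gamma=0$. As $\Gamma$ has dense range, this means $U+VD=A$. The solutions are thus the couples $(A-VD,V)$ with $V$ compact, and they all give the process (\ref{MA}). If $V=UD^*$, the equation becomes $U(I+B)=A$.
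\end{pf}

Theorem \ref{main} rests on three lemmas. For a positive operator $Q$ on $W$ with bounded inverse, consider the ridge estimate
\[
\widehat A_n(Q)=\Delta_n(\Gamma_n+Q)^{-1}.
\]

\begin{lemma}\label{closed}
The estimates are well defined and, with $r_n=\beta_n/\alpha_n$,
\[
\phi_n=\widehat A_n(\beta_nM_{r_n})\,M_{r_n},\qquad
\Psi_n=r_n^{-1}\,\widehat A_n(\alpha_nM_{1/r_n})\,M_{1/r_n}D^*.
\]
\end{lemma}

\begin{pf}
Completing the square gives
\begin{align*}
\langle S_{n,\phi}u,u\rangle_W&=\min_{v\in L}\big\{\Vert\Gamma_n^{1/2}(u+D^*v)\Vert_W^2+\alpha_n\Vert v\Vert_L^2\big\},\\
\langle S_{n,\Psi}v,v\rangle_L&=\min_{u\in W}\big\{\Vert\Gamma_n^{1/2}(u+D^*v)\Vert_W^2+\alpha_n\Vert u\Vert_W^2\big\}.
\end{align*}
Both operators are thus positive, and the estimates are well defined.

For $a,b>0$ consider the system
\begin{equation}
\Delta_n=U(\Gamma_n+aI)+V\Gamma_n',\qquad\Delta_n'=U\Gamma_n'^{*}+V(\Gamma_n''+bI). \label{sys}
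\end{equation}
By (\ref{fact}) it says that $aU=Z$ and $bV=ZD^*$, where $Z=\Delta_n-(U+VD)\Gamma_n$. With $M=M_{a/b}$ and $\widehat A=\widehat A_n(aM)$, a solution is
\[
U=\widehat AM,\qquad V=\frac ab\,\widehat AMD^*.
\]
Indeed $U+VD=\widehat A$, whence $Z=\Delta_n-\widehat A\Gamma_n=a\widehat AM$.

For $(a,b)=(\beta_n,\alpha_n)$, eliminating $V$ from (\ref{sys}) gives $U(S_{n,\phi}+\beta_nI)=T_{n,\phi}$, so $U=\phi_n$. For $(a,b)=(\alpha_n,\beta_n)$, eliminating $U$ gives $V(S_{n,\Psi}+\beta_nI)=T_{n,\Psi}$, so $V=\Psi_n$.
\end{pf}

This proof explains both theorems. The two estimates are taken from two different systems, which coincide when $\alpha_n=\beta_n$. Under \eqref{tuning}, each estimate is the more heavily penalized unknown of its own system.

\begin{lemma}\label{moments}
Under $\mathbf{H1}$ and $\mathbf{H2}$,
\[
R_n:=\Delta_n-A\Gamma_n=\OP(n^{-1/2})\qquad\text{and}\qquad\Gamma_n\toP\Gamma .
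\]
If $E\Vert\varepsilon_0\Vert_W^4<\infty$, then $\Gamma_n-\Gamma=\OP(n^{-1/2})$.
\end{lemma}

The last assertion is used only for Theorem \ref{orig}.

\begin{pf}
The terms of $Y_n=\sum_{k=1}^nX_k\otimes\varepsilon_{k+1}$ are martingale differences in the Hilbert space of Hilbert--Schmidt operators. Hence $E\op{Y_n}^2\le nE\Vert X_0\Vert_W^2E\Vert\varepsilon_0\Vert_W^2$. The first assertion follows from
\[
(n-1)R_n=Y_{n-1}+A(\Gamma_n-X_n\otimes X_n),
\]
where the last term has expected norm at most $2E\Vert X_0\Vert_W^2$.

Let $C_n=n^{-1}\sum_{k=1}^n\varepsilon_{k+1}\otimes\varepsilon_{k+1}$ and $C=EC_n$. Expanding $X_{k+1}\otimes X_{k+1}$ and averaging, we get
\[
\Gamma_n-A\Gamma_nA^*=C_n+\frac1n\big(Y_nA^*+AY_n^*+X_1\otimes X_1-X_{n+1}\otimes X_{n+1}\big).
\]
Subtracting the expectation of this identity, which is $\Gamma-A\Gamma A^*=C$, gives
\[
(1-\op A^2)\op{\Gamma_n-\Gamma}\le\op{C_n-C}+\OP(n^{-1/2}).
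\]
Now $C_n$ is a mean of integrable i.i.d.\ elements of a separable Hilbert space, so $C_n\to C$ by the law of large numbers. With a fourth moment, $E\op{C_n-C}^2\le E\Vert\varepsilon_0\Vert_W^4/n$.
\end{pf}

\begin{lemma}\label{ridge}
Assume $\mathbf{H1}$--$\mathbf{H3}$. If $\lambda_n\to0$, $\sqrt n\,\lambda_n\to\infty$ and $0\le t_n\to t<\infty$, then $\widehat A_n(\lambda_nM_{t_n})\toP A$.
\end{lemma}

\begin{pf}
Put $G_n=(\Gamma_n+\lambda_nM_{t_n})^{-1}$ and $c=1+\sup_nt_n$. By (\ref{Mt}), $\op{\lambda_nG_n}\le c$, so $\Gamma_nG_n=I-\lambda_nM_{t_n}G_n$ has norm at most $1+c$. For any fixed bounded operator $K$,
\[
\widehat A_n(\lambda_nM_{t_n})-A=R_nG_n-(AM_{t_n}-K\Gamma_n)\lambda_nG_n-\lambda_nK\Gamma_nG_n .
\]
By Lemma \ref{moments} the first term is $\OP(1/(\sqrt n\,\lambda_n))$ and $AM_{t_n}-K\Gamma_n\toP AM_t-K\Gamma$. The third term is $O(\lambda_n)$. Therefore
\[
\op{\widehat A_n(\lambda_nM_{t_n})-A}\le c\op{AM_t-K\Gamma}+\oP(1).
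\]
It remains to make $\op{AM_t-K\Gamma}$ arbitrarily small. By $\mathbf{H3}$, $\Gamma$ has an orthonormal eigenbasis $(u_j)$ with eigenvalues $\gamma_j>0$. For $K=AM_t\sum_{j\le m}\gamma_j^{-1}u_j\otimes u_j$ we have $K\Gamma=AM_t\sum_{j\le m}u_j\otimes u_j$. This tends to $AM_t$ in norm as $m\to\infty$, because $AM_t$ is compact.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Let more generally $r_n\to r\in(0,\infty)$. By Lemma \ref{ridge}, both ridge estimates in Lemma \ref{closed} tend to $A$. Hence
\begin{equation}
\phi_n\toP A(I+rB)^{-1},\qquad\Psi_n\toP A(rI+B)^{-1}D^*. \label{limr}
\end{equation}
For $r=1$ the limit is $(\phi_\circ,\Psi_\circ)$. By Proposition \ref{ident}, $\phi_\circ+\Psi_\circ D=A$, and $(\phi_\circ,\Psi_\circ)=(\phi,\Psi)$ exactly when $\mathbf{H4}$ holds.
\end{pf}

\begin{pf}[Proof of Theorem \ref{orig}]
Condition \eqref{tuning} implies $r_n\to\infty$ and $\sqrt n\,\alpha_n^2\to\infty$. Lemma \ref{closed}, and Lemma \ref{ridge} with $\lambda_n=\alpha_n$ and $t_n=1/r_n$, give $r_n\Psi_n\toP AD^*$. So $\Psi_n\toP0$.

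For $\phi_n$, write $M=M_{r_n}$ and $G_n=(\Gamma_n+\beta_nM)^{-1}$, with $n$ so large that $r_n\ge1$. By (\ref{Mt}), $\beta_nM\ge(\alpha_n/2)I$, so $\op{G_n}\le2/\alpha_n$. Lemmas \ref{closed} and \ref{moments} give
\[
\phi_n=AF_n+R_nG_nM=AF_n+\oP(1),\qquad F_n:=\Gamma_nG_nM=M-\beta_nMG_nM .
\]
Since $0\le G_n\le(\beta_nM)^{-1}$, we have $0\le F_n\le M\le I$. (This is the usual bound for a parallel sum, here that of $\Gamma_n/\beta_n$ and $M$; see Anderson and Duffin (1969).)

A function $u\in W$ with zero integral vanishes somewhere. So $\Vert u\Vert_L\le\Vert u'\Vert_L$, that is, $\langle Bu,u\rangle_W\ge\frac12\Vert u\Vert_W^2$. Together with $Be=0$, this shows that $Me=e$ and $\op{(I-P)M(I-P)}\le2/r_n$. As $F_n^2\le F_n\le M$, we obtain
\begin{equation}
\op{(I-P)F_n}^2=\op{F_n(I-P)}^2\le2/r_n\to0. \label{kill}
\end{equation}
Hence $F_n-PF_nP\to0$. Since $AP=\phi P$, it follows that
\[
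\phi_n=\widehat\theta_n\,\phi P+\oP(1),\qquad
\widehat\theta_n:=\langle F_ne,e\rangle_W=1-\beta_n\langle G_ne,e\rangle_W\in[0,1].
\]
The operator $\overline G_n=(\Gamma+\beta_nM)^{-1}$ obeys the same bounds as $G_n$, so $\theta_n\in[0,1]$ too. From $G_n-\overline G_n=G_n(\Gamma-\Gamma_n)\overline G_n$ and Lemma \ref{moments},
\[
|\widehat\theta_n-\theta_n|\le4\beta_n\alpha_n^{-2}\op{\Gamma_n-\Gamma}=\oP(1).
\]
This proves $\phi_n-\theta_n\phi P\toP0$.

Thus \eqref{claim} holds if and only if $\Psi=0$ and $\theta_n\phi P\to\phi$. Multiplying on the right by $I-P$ shows that the latter limit forces $\phi=\phi P$. It then reduces to $(1-\theta_n)\op\phi\to0$.
\end{pf}

\begin{remark}
The step that fails in MP is their Proposition 7.2, which asserts that $\beta_n\phi(S_{n,\phi}+\beta_nI)^{-1}\toP0$. Its proof applies dominated convergence to the spectral expansion of the theoretical version of $S_{n,\phi}$ as if that operator were fixed, whereas it depends on $\alpha_n$. The algebra of Lemma \ref{closed}, with $\Gamma_n$ in place of $\Delta_n$, gives $\beta_n(S_{n,\phi}+\beta_nI)^{-1}=I-F_n$. Under \eqref{tuning}, by (\ref{kill}), this tends to the identity on the functions with zero integral.
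\end{remark}

\end{document}
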